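# High-Dimensional Tensor Discriminant Analysis: Exact Misclassification Risk, Pointwise Optimality, and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Li (2025) found the minimax rate for classifying tensor normal data with a CP low-rank discriminant tensor. Their upper bound requires incoherent and sufficiently strong components. Their two bounds agree up to a constant, or up to a factor $e^{o(\Delta^2)}$ when the class separation $\Delta$ grows. We determine the optimal error itself. For every discriminant tensor of sublinear CP rank, an explicit variational problem gives the best error attainable over the rotations of that tensor. A single classifier attains this error for all such tensors, with unknown covariances and with no condition on incoherence, eigengaps or component strengths. For cubical tensors we obtain the minimax error in closed form as a function of the separation. It has a sharp phase transition, and for order at least three and rank at least two it exceeds the value predicted by counting parameters. When the components are strong, one projection step added to an accurate CP estimate attains the optimal constant in polynomial time.

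## 1 Introduction

Brain scans, multichannel signals and features learned by neural networks are arrays whose size far exceeds the number of labelled examples. Classifying them requires structure. Chen, Han and Li (2025) proposed a Tensor Gaussian Mixture Model (TGMM) in which the discriminant tensor, of size $d_1\times\cdots\times d_M$, has CP rank $R$. Their main result, Theorems 3.3 and 3.4 of that paper, gives the minimax excess misclassification risk from about $n$ observations per class. Its order is $R\sum_m d_m/n$ when the separation $\Delta$ is of constant order, and $e^{-(1/8+o(1))\Delta^2}R\sum_m d_m/n$ when $\Delta\to\infty$.

Two questions remain. First, their upper bound needs a warm start, and hence strong and incoherent components, whereas their lower bound concerns all tensors of CP rank $R$. Second, a rate does not say what error can actually be reached, or how that error depends on the discriminant tensor.

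This paper answers both. Let $\mathcal G$ be the standardized mean difference and $\tau^2=1/n_1+1/n_2$. Let $Q=(Q_1,\dots,Q_M)$ solve

$$\max_{0\preceq Q_m\prec I}\ \big\langle \mathcal G,\ \mathcal G\times_{m=1}^M Q_m\big\rangle+\tau^2\sum_{m=1}^M d_m\big\{\operatorname{tr}Q_m+\log\det(I-Q_m)\big\}.$$

We show that the optimal error is the Bayes error of two Gaussian classes with squared separation $\langle \mathcal G,\mathcal G\times_m Q_m\rangle$. One classifier attains it at every parameter. No classifier improves on it at more than a vanishing fraction of the rotations of $\mathcal G$.

The worst case of this formula is the exact minimax risk. Take equal priors, equal dimensions, $M\ge3$ and $R\sum_m d_m=o(n)$. Under Assumption 3.1 below, the minimax excess risk is

$$(1+o(1))\,\frac{e^{-\Delta^2/8}}{4\sqrt{2\pi}\,\Delta}\,\tau^2\{1+(R-1)\kappa_M\}\sum_m d_m,\qquad \kappa_M=\min_{0<q<1}\frac{-q-\log(1-q)}{q^M}.\tag{1}$$

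Here $\kappa_3\approx1.456$ and $\kappa_4\approx1.976$. A least favourable tensor has one strong component and $R-1$ components that are just too weak to be estimated.

Our general classifier does not run in polynomial time. Theorem 3.5 gives an efficient one for strong components.

### 1.1 Related Work and What Is New

**Discriminant analysis.** Exact risk expansions in fixed dimension go back to Okamoto (1963). In high dimension, Cai and Zhang (2019) obtained minimax rates for sparse discriminant vectors. Chen, Han and Li (2024, 2025) did so for Tucker and CP discriminant tensors. These results identify the leading error exponent, but not the constant in the excess risk.

**Spiked tensor models.** The Bayes risk at rank one was computed by Lesieur et al. (2017) and Barbier, Macris and Miolane (2017). Up to normalization, $\kappa_M$ is the squared detection threshold for a spherical spike (Jagannath, Lopatto and Miolane, 2020). The closest tool is the free energy formula of Chen, Mourrat and Xia (2022) for fixed rank, a known prior and bounded normalized signal. Our variational problem is of their type, and our use of convexity follows them. Growing ranks under independent priors appear in Chen, Handschy and Lerman (2021) and Barbier, Ko and Rahman (2026). For matrices of fixed rank, see Gavish and Donoho (2017). Here the tensor is arbitrary and unknown, its rank may be any $o(\min_m d_m)$, and its components may have different scales. We also solve the worst-case problem and prove the lower bound for nonlinear classifiers.

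**Proof techniques.** We use exponential weighting (Leung and Barron, 2006), an information bound of Haussler and Opper (1997), and reduction of posterior correlations by Gaussian side information (see El Alaoui and Montanari, 2022). Lemma B.1 combines arguments of Warren (1968) and Dudley (1978). Zhang and Kileel (2023) give such a covering bound with an extra logarithm. Lemma B.4 adapts the transport proof of lower deviation bounds for convex functions (see Bobkov and Götze, 1999).

### 1.2 Notation and Organization

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The mode-$m$ product is $\times_m$ and the mode-$m$ matricization is $\operatorname{mat}_m$. Kronecker products act on tensors by mode products. So does $\mathbb G$, the group of $M$-tuples of orthogonal matrices. Put

$$d=\prod_m d_m,\qquad s=\sum_m d_m,\qquad p=Rs,\qquad h(q)=-q-\log(1-q).$$

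The letter $Z$ denotes a standard Gaussian array and $\Phi$ the normal distribution function. The order $M\ge2$ is fixed. Limits are taken along arbitrary sequences of parameters, so they are uniform.

Section 2 gives the model and the classifier, Section 3 the theorems, and Section 4 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 CP Tensor Discriminant Analysis: Model and Classifier

### 2.1 Tensor Gaussian Mixture Model and Separation Loss

We observe $n_k$ independent Gaussian tensors from class $k=1,2$, with mean $\mathcal M_k$ and covariance $\Sigma=\otimes_m\Sigma_m$. Let $n=\min(n_1,n_2)$. A future observation has fixed known class probabilities $\pi_1,\pi_2>0$, and $\omega=\log(\pi_2/\pi_1)$. Define

$$\mathcal D=\mathcal M_2-\mathcal M_1,\qquad \mathcal B=\Sigma^{-1}\mathcal D,\qquad \mathcal G=\Sigma^{-1/2}\mathcal D,\qquad \Delta=\|\mathcal G\|.$$

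These three tensors have the same CP rank. Let $\mathcal H(\Delta)$ contain all $\theta=(\mathcal M_1,\mathcal M_2,\Sigma)$ with separation $\Delta$, CP rank at most $R$, and eigenvalues of $\Sigma$ in $[C_0^{-1},C_0]$. This is the parameter space of Chen, Han and Li (2025).

The Bayes error is $\mathcal R_*(\Delta)$, where

$$\mathcal R_*(u)=\pi_1\Phi\Big(\frac\omega u-\frac u2\Big)+\pi_2\Phi\Big(-\frac\omega u-\frac u2\Big),\qquad \rho(u):=-\mathcal R_*'(u)=\sqrt{\frac{\pi_1\pi_2}{2\pi}}\,e^{-u^2/8-\omega^2/(2u^2)}.$$

The ratio $\rho(u)/\{2u\mathcal R_*(u)\}$ is continuous and positive, and tends to $1/8$ at infinity. Hence, for fixed $c>0$,

$$\log\{\mathcal R_*(u)/\mathcal R_*(u')\}\asymp u'^2-u^2\qquad(c\le u\le u').\tag{2}$$

Let $\mathcal R_\theta(\widehat\Upsilon)$ be the error of a classifier given the training data. Define its effective separation $\Delta_{\rm eff}\in[0,\Delta]$ and its *separation loss* by

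$$\mathcal R_*(\Delta_{\rm eff})=\min\{\mathcal R_\theta(\widehat\Upsilon),\pi_1,\pi_2\},\qquad \mathcal L_\theta(\widehat\Upsilon)=\Delta^2-\Delta_{\rm eff}^2 .$$

This scale covers both small and large excess risks. If $\mathcal L_\theta\to0$ and $\Delta\ge c$, the mean value theorem gives

$$\mathcal R_\theta(\widehat\Upsilon)-\mathcal R_*(\Delta)=(1+o(1))\,\frac{\rho(\Delta)}{2\Delta}\,\mathcal L_\theta(\widehat\Upsilon).\tag{3}$$

### 2.2 Estimation of the Discriminant Tensor

A pilot fit locates the signal within distance $O(\sqrt p)$, in units of the noise. Up to rotations that fix the pilot, only $e^{o(p)}$ candidates then remain. We average over rotations for each candidate and combine the results on fresh data. For subspaces $K_m\subset\mathbb R^{d_m}$, let $\mathbb G_K$ be the subgroup of $\mathbb G$ that fixes every $K_m$ pointwise.

**Algorithm 1 (Orbit averaging).** The inputs are $R$ and a small $\zeta>0$. Set $\ell=\lceil1/\zeta\rceil$, $\eta=\zeta^2/2$ and $B=C_M/\zeta$, with $C_M$ a large constant. Split each class into folds $0,1,2,3$ in proportions $\zeta,1-3\zeta,\zeta,\zeta$. Let $\tau_1^2$ be the value of $\tau^2$ for fold 1, and $\bar{\mathcal D}_j$ the difference of the class means in fold $j$.

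1. *Whitening.* Let $\mathcal E_i$ be the within-class residuals of fold 0, with $n_0$ degrees of freedom. Set
$$S_m=\frac{d_m}{n_0d}\sum_i\operatorname{mat}_m(\mathcal E_i)\operatorname{mat}_m(\mathcal E_i)^\top,\qquad \widehat\Sigma=\Big(\frac{\operatorname{tr}S_1}{d_1}\Big)^{1-M}\otimes_mS_m,\qquad Y_j=\tau_1^{-1}\widehat\Sigma^{-1/2}\bar{\mathcal D}_j .$$
2. *Pilot.* Choose $\widetilde T$ of CP rank at most $R$ with $\|Y_0-\widetilde T\|^2$ within 1 of its infimum. Let $K_m$ be the column space of $\operatorname{mat}_m(\widetilde T)$. Fix a space $K_m^+\supset K_m$ of dimension $2R$.
3. *Candidates.* Consider the tensors in $\otimes_mK_m^+$ of CP rank at most $R$ and within distance $\sqrt{Bp}$ of $\widetilde T$. Let $\mathcal N$ be a maximal subset with pairwise distances at least $R$.
4. *Posterior averaging.* Draw $T'$ uniformly from $\mathcal N$. Draw $g_1,\dots,g_\ell\in\mathbb G_K$ independently, with Haar density proportional to $\exp\langle Y_1,gT'\rangle$. Let $\nu$ be the law of $\ell^{-1}\sum_ig_iT'$.
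5. *Aggregation.* Let $\widehat T$ be the mean of the law proportional to $e^{-\eta\|Y_2-a\|^2/2}\nu(da)$. Set $\widehat{\mathcal B}=\tau_1\widehat\Sigma^{-1/2}\widehat T$.
6. *Threshold.* Output the one-dimensional plug-in LDA rule $\widehat\Upsilon$ for the score $\langle\widehat{\mathcal B},\mathcal X\rangle$, with its means and variance estimated on fold 3.

## 3 Theoretical Analysis

**Assumption 3.1.** We have $n\to\infty$, $R=o(d_{\min})$, $d_{\max}^2=o(nd)$, $\Delta\ge c_0>0$, and $\Delta^2(1+d_{\max}^2/d)=o(p)$.

For comparable dimensions this reduces to $n\to\infty$, $R=o(d_{\min})$ and $c_0^2\le\Delta^2=o(p)$. The ratio $p/n$ is unrestricted.

For a tensor $T$, write $H_T(Q)=\langle T,T\times_mQ_m\rangle$ and $N_T(Q)=\|T\|^2-H_T(Q)$. Define

$$\mathcal I_T(t)=\min_{0\preceq Q_m\prec I}\Big\{tN_T(Q)+\sum_md_m\operatorname{tr}h(Q_m)\Big\}.\tag{4}$$

This function is concave in $t$. By Danskin's theorem, its right derivative $\lambda_T(t)$ is the smallest value of $N_T(Q)$ among the minimizers. Put

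$$\Lambda_\theta(t)=\tau^2\lambda_{\mathcal G/\tau}(t).$$

The argument $t$ multiplies the sample size, and $t=1$ is the problem displayed in Section 1. The function $\Lambda_\theta$ is nonincreasing, and Lemma B.2 gives $\Lambda_\theta(t)\le\min(\Delta^2,C\tau^2p/t)$.

**Misclassification error at each parameter.**

**Theorem 3.2 (Upper bound).** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$ there is $\zeta=\zeta(\varepsilon,M)$ such that Algorithm 1 satisfies*

$$\sup_{\theta\in\mathcal H(\Delta)}\mathbb P_\theta\big\{\mathcal L_\theta(\widehat\Upsilon)>\Lambda_\theta(1-\varepsilon)+\varepsilon\tau^2p\big\}\to0 .$$

For $g\in\mathbb G$, let $\theta^g\in\mathcal H(\Delta)$ have standardized mean difference $g\mathcal G$, and the same $\Sigma$ and $n_1\mathcal M_1+n_2\mathcal M_2$ as $\theta$.

**Theorem 3.3 (Lower bound).** *Under Assumption 3.1, let $\theta\in\mathcal H(\Delta)$ and $\varepsilon\in(0,1)$. Every classifier $\widehat\Upsilon$, even one that is given $\theta$, satisfies*

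$$\int_{\mathbb G}\mathbb P_{\theta^g}\big\{\mathcal L_{\theta^g}(\widehat\Upsilon)\le\Lambda_\theta(1+\varepsilon)-\varepsilon\tau^2p\big\}\,dg\to0,$$

*where $dg$ is the Haar probability measure.*

The arguments $1\pm\varepsilon$ allow for jumps of $\Lambda_\theta$, which do occur. Taking suprema, $\sup_\theta\Lambda_\theta$ is the minimax loss in the same sense. This holds for every shape $(d_1,\dots,d_M)$ allowed by Assumption 3.1, and for every subclass of $\mathcal H(\Delta)$ closed under $\theta\mapsto\theta^g$.

**Explicit minimax risk.** We say that the minimax loss is *at most* $(1+o(1))L$ if, for each $\varepsilon>0$, some classifier has $\sup_{\mathcal H(\Delta)}\mathbb P_\theta\{\mathcal L_\theta>(1+\varepsilon)L\}\to0$. It is *at least* $(1-o(1))L$ if, for each $\varepsilon>0$, every classifier has $\sup_{\mathcal H(\Delta)}\mathbb P_\theta\{\mathcal L_\theta>(1-\varepsilon)L\}\to1$.

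Let $x=\Delta^2/(\tau^2s)$. For $M\ge3$, let $q_*$ be the minimizer defining $\kappa_M$ in (1), and put $\xi(q)=1/\{Mq^{M-2}(1-q)\}$. Define

$$\phi_R(x)=\begin{cases}x,&x\le R\kappa_M,\\ (R-1)\kappa_M+\xi(q)(1-q^M),&x>R\kappa_M,\end{cases}$$

where $q\in(q_*,1)$ is the unique solution of $\xi(q)=x-(R-1)\kappa_M$.

**Theorem 3.4 (Explicit constants).** *Let Assumption 3.1 hold.*

*(i) Suppose $M\ge3$, $d_1=\dots=d_M$ and $\liminf|x-R\kappa_M|>0$. Then the minimax loss is $(1+o(1))\,\tau^2s\,\phi_R(x)$.*

*(ii) Suppose $d_m/s\to\alpha_m>0$ and $\tau^2p=o(\Delta^2)$. Then the minimax loss is at least $(1-o(1))\tau^2s\{1+(R-1)\underline\kappa\}$ and at most $(1+o(1))\tau^2s\{1+(R-1)\overline\kappa\}$, where*

$$\underline\kappa=\max\Big\{1,\inf_{b\in(0,1)^M}\sum_m\frac{\alpha_mh(b_m)}{\prod_kb_k}\Big\},\qquad \overline\kappa=\inf_{b\in(0,1)^M}\sum_m\alpha_m\max\Big\{1,\frac{h(b_m)}{\prod_kb_k}\Big\}.$$

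*Both constants equal 1 when $M=2$. When $M\ge3$, they coincide and exceed 1 for all $\alpha$ near $(1/M,\dots,1/M)$.*

*(iii) Suppose the $R$-th singular value of every $\operatorname{mat}_m(\mathcal G)$, divided by $\tau\sqrt s$, tends to infinity. Then $\Lambda_\theta(t)=(1+o(1))\tau^2p/t$ for each $t>0$.*

Since $\phi_R(\infty)=1+(R-1)\kappa_M$, part (i) and (3) give (1). Part (i) also locates a phase transition at $\Delta^2=\kappa_M\tau^2p$. Below it, every classifier loses essentially all of the separation at some parameter. Part (iii) shows that the parameter count is the right constant when all components are strong and well conditioned.

**Remark 1.** The last condition of Assumption 3.1 makes the errors in the threshold and the covariance negligible. Without it, Algorithm 1 still attains the rates of Chen, Han and Li (2025) on all of $\mathcal H(\Delta)$ whenever $\tau^2p=o(\Delta^2)$. Indeed, $\widehat T$ is always within $\sqrt{Bp}$ of the pilot. Steps I and IV of Appendix A.2 then give $\log\{\mathcal R_\theta/\mathcal R_*(\Delta)\}=O_{\mathbb P}(z)$ with $z=\tau^2p+\Delta^2(1+d_{\max}^2/d)/n$. This $z$ is both $o(\Delta^2)$ and $O(\Delta^2p/n)$.

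**Computation.** The weak components of a least favourable tensor lie below the conjectured threshold for efficient estimation (Zhang and Xia, 2018). We therefore do not expect an efficient version of Theorem 3.2 for $M\ge3$. Strong components are easier.

Write $\mathcal B=\sum_rw_r\,a_{r1}\circ\cdots\circ a_{rM}$ with unit vectors $a_{rm}$. Let $\tilde a_{rm}$ be unit vectors computed from fold 0. Let $\mathcal T$ be the span of all tensors obtained from some $\tilde a_{r1}\circ\cdots\circ\tilde a_{rM}$ by replacing one factor with an arbitrary vector.

**Theorem 3.5 (One projection step).** *Let Assumption 3.1 hold, with $M\ge3$ and $\|(a_{1m},\dots,a_{Rm})\|_2=O(1)$ for all $m$. Suppose that $\sin\angle(\tilde a_{rm},a_{rm})\le\psi_r$ for all $r,m$ with probability tending to one, where $\sum_rw_r^2\psi_r^2=O(\tau^2p)$ and $\max_r\psi_r=o(R^{-1/4})$. In Algorithm 1, take $\widehat T$ to be the orthogonal projection of $Y_1$ onto $\widehat\Sigma^{1/2}\mathcal T$. Then for every $\varepsilon>0$ and small enough $\zeta$, we have $\mathcal L_\theta(\widehat\Upsilon)\le(1+\varepsilon)\tau^2p$ with probability tending to one.*

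Theorem 3.1 of Chen, Han and Li (2025) gives $\psi_r\asymp\sqrt{s/n}/w_r$ for their polynomial-time algorithm when its first error term dominates. Under the hypothesis of Theorem 3.4(iii), Theorem 3.3 shows that the constant in Theorem 3.5 is optimal.

## 4 Conclusion

Problem (4) describes the optimal misclassification error for every discriminant tensor of sublinear CP rank, and one classifier attains it adaptively. For cubical tensors its worst case is the explicit curve $\phi_R$. For very unequal dimensions with $M\ge3$, the minimax loss is still the supremum of $\Lambda_\theta$, but we have only bounded that supremum. Exact constants for $R\asymp d_{\min}$ and for $\Delta^2\gtrsim p$ are not covered here.

## References

- Barbier, J., Ko, J. and Rahman, A. A. (2026). A multiscale cavity method for sublinear-rank symmetric matrix factorization. *Math. Stat. Learn.* 9.
- Barbier, J., Macris, N. and Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.
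- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81.
- Chen, E., Han, Y. and Li, J. (2024). High-dimensional tensor discriminant analysis with incomplete tensors. arXiv:2410.14783.
- Chen, E., Han, Y. and Li, J. (2025). High-dimensional tensor discriminant analysis: low-rank discriminant structure, representation synergy, and theoretical guarantees. arXiv:2512.12122.
- Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. arXiv:2104.05360.
- Chen, W.-K., Handschy, M. and Lerman, G. (2021). Phase transition in random tensors with multiple independent spikes. *Ann. Appl. Probab.* 31.
- Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
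- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory* 63.
- Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
- Jagannath, A., Lopatto, P. and Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30.
- Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F. and Zdeborová, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. *ISIT*.
- Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory* 52.
- Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. *Ann. Math. Statist.* 34.
- Palomar, D. and Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 52.
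- Reeves, G., Pfister, H. and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory* 64.
- Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

# Supplementary Material

## Appendix A. Proofs for Theorems in Section 3

We use two known facts about Gaussian channels. In both, $\operatorname{Cov}$ is the posterior covariance of the input $X$.

**(F1)** (Reeves, Pfister and Dytso, 2018.) For bounded $X$, the map $S\mapsto2I(X;S^{1/2}X+Z)$ is concave on the positive semidefinite cone. Its gradient is $\mathbb E\operatorname{Cov}$. Its second derivative in direction $D$ is $-\mathbb E\operatorname{tr}(D\operatorname{Cov}D\operatorname{Cov})$.

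**(F2)** (Palomar and Verdú, 2006.) For square-integrable $X$, we have $\nabla_AI(X;AX+Z)=A\,\mathbb E\operatorname{Cov}$. Applying this to $(X_0,X_1)$ along the path $(1-u)X_0+uX_1$ gives

$$|I(X_0;X_0+Z)-I(X_1;X_1+Z)|\le\max_i(\mathbb E\|X_i\|^2)^{1/2}\,(\mathbb E\|X_0-X_1\|^2)^{1/2}.$$

### A.1 The Bayes Risk on an Orbit

Let every matricization of $T$ have rank at most $R$. Let $\dim K_m\le R$, let $P_m$ be the projection onto $K_m$, and put $T^K=T-T\times_mP_m$. For Haar distributed $g\in\mathbb G_K$, let $\operatorname{mmse}_{T,K}(t)$ be the minimum mean squared error for estimating $gT$ from $\sqrt t\,gT+Z$. Define

$$\mathcal I_{T,K}(t)=\min\Big\{tN_T(P+Q)+\sum_md_m\operatorname{tr}h(Q_m):\ 0\preceq Q_m\prec I,\ Q_mP_m=0\Big\}.$$

The choice $K=0$ gives (4). Compressing $Q_m$ to a subspace of $K_m^\perp$ that contains the columns of $(I-P_m)\operatorname{mat}_m(T)$ leaves $N_T$ unchanged. By interlacing, it does not increase the penalty. So we may regard each $Q_m$ as an $R\times R$ matrix.

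The map $T\mapsto N_T(P+Q)^{1/2}$ is a seminorm bounded by $\|T^K\|$. Using the minimizer for one tensor in the problem for another gives, for $t\asymp1$,

$$\|T-T'\|=o(\sqrt p)\ \Longrightarrow\ \mathcal I_{T,K}(t)-\mathcal I_{T',K}(t)=o(p),\tag{5}$$

provided $N=O(p)$ at both minimizers. This proviso holds if $\|T^K\|^2=O(p)$. By Lemma B.2, it also holds if $K=0$.

**Proposition A.1.** *If $R=o(d_{\min})$ and $\|T^K\|^2\le Bp$ for a fixed $B$, then uniformly in $t\le2$,*

$$\int_0^t\operatorname{mmse}_{T,K}(u)\,du=\mathcal I_{T,K}(t)+o(p).$$

*Proof.* Fix a small $\zeta>0$. Constants $C$ depend only on $M$ and $B$. Replacing $T$ by $T^K$ changes neither side. In suitable coordinates,

$$gT^K=T(U):=\mathcal C\times_m\operatorname{diag}(I,U_m),$$

where $\mathcal C$ is a fixed core. The $U_m$ are independent uniform $d_m'\times R$ matrices with orthonormal columns, and $d_m'=d_m-\dim K_m$.

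Write $H(Q)=\langle\mathcal C,\mathcal C\times_m\operatorname{diag}(I,Q_m)\rangle$ and $N(Q)=\|\mathcal C\|^2-H(Q)$. On positive semidefinite contractions, $H$ is nondecreasing and $N((1-\zeta)Q)\le N(Q)+C\zeta p$.

For $A_m\succeq0$, let $O$ consist of $\sqrt t\,T(U)+Z$ and the matrices $\sqrt{d_m}\,U_mA_m^{1/2}+Z_m$. Put $\mathsf I(t,A)=2I(U;O)$. In this proof hats denote posterior means, and $\bar Q_m=\mathbb E\,\widehat U_m^\top\widehat U_m$. By (F1), $\mathsf I$ is concave, with

$$\partial_t\mathsf I=\|\mathcal C\|^2-\mathbb E\|\widehat T\|^2,\qquad\nabla_{A_m}\mathsf I=d_m(I-\bar Q_m).$$

The integral in the proposition equals $\mathsf I(t,0)$.

*Step I. The case $t=0$.* Represent $U_m$ as the polar factor of a standard Gaussian matrix $G_m$. Then

$$\mathbb E\|G_m-\sqrt{d_m}U_m\|^2\le d_m^{-1}\,\mathbb E\|G_m^\top G_m-d_mI\|^2\le CR^2=o(p).$$

By (F2), uniformly over $\|A_m\|_2\le2/\zeta$,

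$$\mathsf I(0,A)=\sum_md_m\log\det(I+A_m)+o(p).\tag{6}$$

*Step II. Upper bound.* Take $0\preceq Q_m\preceq(1-\zeta)I$ and $A_m=Q_m(I-Q_m)^{-1}$. At $(0,A)$ the posterior is a product over modes, so $\partial_t\mathsf I=N(\bar Q)$. The entries of $U_m$ are uncorrelated with variance $1/d_m'$. Comparison with the best linear estimator gives $I-\bar Q_m\preceq(I+A_m)^{-1}$, that is, $\bar Q_m\succeq Q_m$. By concavity and (6),

$$\sum_md_m\operatorname{tr}A_m(I-\bar Q_m)\ge\frac{\mathsf I(0,(1+\zeta)A)-\mathsf I(0,A)}\zeta\ge\sum_md_m\operatorname{tr}Q_m-\zeta p-o(p).$$

The tangent plane at $(0,A)$ therefore yields

$$\mathsf I(t,0)\le tN(Q)+\sum_md_m\operatorname{tr}h(Q_m)+\zeta p+o(p).$$

Take $Q$ to be $1-\zeta$ times a minimizer. This gives $\mathsf I(t,0)\le\mathcal I_{T,K}(t)+C\zeta p+o(p)$.

*Step III. Concentration of overlaps.* Let $\Gamma_m$ be the Gram matrix of the last $R$ rows of $\operatorname{mat}_m(\mathcal C)$, so that $\operatorname{tr}\Gamma_m\le Bp$. Changing one mode at a time shows that, for any contractions $Q_m,Q_m'$,

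$$|H(Q)-H(Q')|\le\sum_m\|\Gamma_m^{1/2}(Q_m-Q_m')\Gamma_m^{1/2}\|_* .\tag{7}$$

Put $V_m=U_m\Gamma_m^{1/2}$ and $A_m^0=u\Gamma_m/d_m$. At $(t,A^0)$ the side observation is $\sqrt u\,V+Z$. Let $v(u)$ be the minimum mean squared error of $V$. It is nonincreasing, $v(0)\le Cp$, and $-v'(u)=\mathbb E\|\operatorname{Cov}(V\mid O)\|^2$ by (F1). The integral of $-v'(u)+\zeta^{-2}\{v(u)-v(u+\zeta^2)\}$ over $[0,\zeta]$ is at most $2v(0)$. Hence we can fix $u\le\zeta$ with

$$\mathbb E\|\operatorname{Cov}(V\mid O)\|^2\le Cp/\zeta,\qquad v(u)-v(u+\zeta^2)\le C\zeta p.\tag{8}$$

Let $U'$ be a conditionally independent copy of $U$ given $O$, with corresponding $V'$. Let $\Pi$ project onto the column space of $V_m'$ or of $\widehat V_m$. Then $I_R\otimes\Pi$ has rank at most $R^2$, so

$$\mathbb E\|\Pi(V_m-\widehat V_m)\|^2\le R\,\mathbb E\|\operatorname{Cov}(V\mid O)\|=o(p).$$

Write $V_m^\top V_m'-\widehat V_m^\top\widehat V_m=(V_m-\widehat V_m)^\top V_m'+\widehat V_m^\top(V_m'-\widehat V_m)$ and use $\|X^\top Y\|_*\le\|X\|\|Y\|$. This gives

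$$\mathbb E\|V_m^\top V_m'-\widehat V_m^\top\widehat V_m\|_*=o(p).\tag{9}$$

Next, let $D=\Gamma_m-\widehat V_m^\top\widehat V_m$ be the conditional error matrix of $V_m$. Let $D^+$ be its expectation when $u$ is replaced by $u+\zeta^2$. Take a spectral-norm $\zeta$-net of the $R\times R$ orthogonal projections, of size at most $(3/\zeta)^{R^2}$. Partition the sample space into events $W_\Pi$, according to the net point $\Pi$ closest to the projection onto the positive eigenspace of $D^+-D$.

The events of probability below $e^{-R\sqrt p}$ have total probability $o(1)$. For each remaining event, apply Lemma B.3(c) with $f=V_m\Pi$ and $\eta=\zeta^2$. Observing $\zeta V_m\Pi+Z$ is less informative than observing $\zeta V+Z$, so

$$\mathbb E[\operatorname{tr}\Pi D\mid W_\Pi]\ge\operatorname{tr}\Pi D^+-o(p).$$

Summing over $\Pi$ gives $\mathbb E\operatorname{tr}(D^+-D)_+\le C\zeta p+o(p)$. Also $\mathbb E\operatorname{tr}(D-D^+)\le C\zeta p$ by (8). Thus

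$$\mathbb E\|D-\mathbb ED\|_*\le2\,\mathbb E\|D-D^+\|_*\le C\zeta p+o(p).$$

Finally, $\mathbb E\|\widehat T\|^2=\mathbb E\,H(U_1^\top U_1',\dots,U_M^\top U_M')$. Together with (7) and (9), this shows

$$\partial_t\mathsf I(t,A^0)\ge N(\bar Q)-C\zeta p-o(p).\tag{10}$$

*Step IV. Lower bound.* With $\bar Q$ from Step III, put $Q=(1-\zeta)\bar Q$ and $A_m=Q_m(I-Q_m)^{-1}$. The tangent plane at $(t,A^0)$ gives

$$\mathsf I(0,A)\le\mathsf I(t,A^0)-t\,\partial_t\mathsf I(t,A^0)+\sum_md_m\operatorname{tr}A_m(I-Q_m).$$

Here $A_m(I-Q_m)=Q_m$, and $\mathsf I(t,A^0)\le\mathsf I(t,0)+C\zeta p$ by the gradient formula. By (6) and (10),

$$\mathsf I(t,0)\ge tN(Q)+\sum_md_m\operatorname{tr}h(Q_m)-C\zeta p-o(p).$$

Since $\zeta$ is arbitrary, the proposition follows. ∎

The next lemma is what allows signals of unbounded strength.

**Lemma A.2.** *Let $d_{\min}\ge2R$.*

*(a) For every $K$ and $0\le t'<t\le2$, we have $\mathcal I_{T,K}(t)-\mathcal I_{T,K}(t')\le\mathcal I_T(t)-\mathcal I_T(t')$.*

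*(b) For every $\zeta>0$ there are $K$ and a number $c_K$ such that $\|T^K\|^2\le p/\zeta$ and*

$$0\le\mathcal I_{T,K}(t)-c_K-\mathcal I_T(t)\le M\zeta\lambda_T(t)\qquad(t>0).$$

*Proof.* (a) The Bayes estimator for the full orbit $\mathbb GT$ is equivariant, so its risk is constant on that orbit. Since $\mathbb G_KT\subset\mathbb GT$, we get $\operatorname{mmse}_{T,K}\le\operatorname{mmse}_{T,0}$.

Now hold $T$, $K$ and the $d_m$ fixed, and embed $\sqrt j\,T$ in dimensions $jd_m$. Both variational values are multiplied by $j$. As $j\to\infty$, Proposition A.1 applies to both orbits. Integrate the inequality over $[t',t]$ and divide by $j$.

(b) Let $U_m$ have $R$ orthonormal columns whose span contains the columns of $\operatorname{mat}_m(T)$. Let $\Gamma_m$ be the Gram matrix of the rows of $U_m^\top\operatorname{mat}_m(T)$, and put $L_m=(I+\zeta\Gamma_m/d_m)^{-1}$. Choose $\widetilde U_m$ with $R$ orthonormal columns orthogonal to $U_m$. Let $K_m$ be spanned by the columns of $U_m(I-L_m)^{1/2}+\widetilde U_mL_m^{1/2}$. Then $U_m^\top(I-P_m)U_m=L_m$, and

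$$\|T^K\|^2\le\sum_m\operatorname{tr}\Gamma_mL_m\le p/\zeta .$$

Write the variable of $\mathcal I_{T,K}$ as $Q_m'$ in the orthonormal basis $(I-P_m)U_mL_m^{-1/2}$. It enters $N_T$ through the matrix $Q_m=I-L_m^{1/2}(I-Q_m')L_m^{1/2}$ in the basis $U_m$. Direct calculation gives

$$d_m\operatorname{tr}h(Q_m')=d_m\operatorname{tr}h(Q_m)+\zeta\operatorname{tr}\Gamma_m(I-Q_m)+d_m\log\det L_m .$$

With $c_K=\sum_md_m\log\det L_m$, the lower bound follows.

For the upper bound, take a minimizer $Q$ of (4) with $N_T(Q)=\lambda_T(t)$ and solve for $Q'$. Replace each $Q_m'$ by its positive part. This makes $Q'$ admissible and increases neither $N_T$ nor the penalty, because $h\ge0$ on $(-\infty,1)$. Finally, monotonicity of $H_T$ gives

$$\operatorname{tr}\Gamma_m(I-Q_m)=N_T(I,\dots,Q_m,\dots,I)\le N_T(Q).\tag{11}$$

∎

### A.2 Proof of Theorem 3.2

*Step I. Whitening and the pilot.* We have $\mathbb ES_m=\Sigma_m\prod_{k\ne m}(\operatorname{tr}\Sigma_k/d_k)$, with eigenvalues in $[C_0^{-1},C_0]$. Substituting these means in the definition of $\widehat\Sigma$ returns $\Sigma$. For a unit vector $a$, the quantity $a^\top S_ma$ is an average of $n_0d/d_m$ independent $\chi^2_1$ variables with weights at most $C_0$. Bernstein's inequality and a net of the sphere give

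$$\|S_m-\mathbb ES_m\|_2=O(\delta),\qquad\delta=d_{\max}/\sqrt{nd},$$

with probability tending to one. On this event, all singular values of $E=\widehat\Sigma^{-1/2}\Sigma^{1/2}$ are $1+O(\delta)$. Assumption 3.1 gives $\delta\to0$ and $\delta\Delta=o(\tau\sqrt p)$.

Condition on $\widehat\Sigma$, which is independent of all the fold means. Put $T=E\mathcal G/\tau_1$. Then $Y_j=T+\sigma_j(EE^\top)^{1/2}Z_j$ with independent $Z_j$, where $\sigma_1=1$ and $\sigma_0^2,\sigma_2^2\le1/\zeta$.

The pilot satisfies $\|\widetilde T-T\|^2\le2\langle Y_0-T,\widetilde T-T\rangle+1$. By Lemma B.1 and Gaussian concentration, $\|\widetilde T-T\|^2\le Bp$ with probability tending to one. Condition on such a pilot. Lemma B.1, applied to rank $2R$ in $\otimes_mK_m^+$, gives

$$\log|\mathcal N|\le CR^2\log(CBs/R)=o(p).$$

Some element of $\mathbb G_K$ moves all CP factors of $T$ into the spaces $K_m^+$, and it fixes $\widetilde T$. Hence $\|T-gT'\|\le R=o(\sqrt p)$ for some $T'\in\mathcal N$ and $g\in\mathbb G_K$.

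*Step II. The Bayes risk of this candidate.* Let $t_1=\tau^2/\tau_1^2\to1-3\zeta$. The polar factor of $E$ lies in $\mathbb G$. So $T$ is within $o(\sqrt p)$ of a rotation of $\sqrt{t_1}\,\mathcal G/\tau$. Proposition A.1, (5) and Lemma A.2(a) give

$$\begin{aligned}\zeta\operatorname{mmse}_{T',K}(1)&\le\mathcal I_{T,K}(1)-\mathcal I_{T,K}(1-\zeta)+o(p)\\&\le\mathcal I_T(1)-\mathcal I_T(1-\zeta)+o(p)\\&=\mathcal I_{\mathcal G/\tau}(t_1)-\mathcal I_{\mathcal G/\tau}((1-\zeta)t_1)+o(p).\end{aligned}$$

By concavity,

$$\tau_1^2\operatorname{mmse}_{T',K}(1)\le\Lambda_\theta(1-4\zeta)+o(\tau^2p).\tag{12}$$

*Step III. Aggregation.* Apply Lemma B.3 with $x_0=f_0=T'-\widetilde T$. We have $Y_1-\widetilde T=gx_0+Z_1+e$, where

$$e=T-gT'+\{(EE^\top)^{1/2}-I\}Z_1 .$$

The orbit of $x_0$ consists of tensors of CP rank at most $2R$. So Lemma B.1 gives $\sup_{g'}|\langle e,g'x_0\rangle|=o_{\mathbb P}(p)$. The support of $\nu$ is within $2\sqrt{Bp}$ of $T$, so replacing $gT'$ by $T$ changes squared distances by $o(p)$. The candidate $T'$ has weight $e^{-o(p)}$ in $\nu$. Parts (a) and (b) of Lemma B.3 now give

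$$\Psi_\nu:=-\frac2\eta\log\int e^{-\eta\|a-T\|^2/2}\nu(da)\le(1+\zeta)\operatorname{mmse}_{T',K}(1)+o_{\mathbb P}(p).$$

Condition on $\nu$. The aggregation weights are proportional to

$$\exp\{-\eta\|a-T\|^2/2+\eta\langle Y_2-T,a-T\rangle\}.$$

By Jensen's inequality, their integral is at least $\exp\{-\eta\Psi_\nu/2-O_{\mathbb P}(\sqrt p)\}$. The expected weight of a point $a$ is at most $\exp\{-\eta(1-\zeta)\|a-T\|^2/2\}$. By Markov's inequality, the set $\{a:(1-\zeta)\|a-T\|^2>\Psi_\nu+\zeta p\}$ receives normalized weight $o_{\mathbb P}(1)$. Convexity, the bound on the support and (12) give, with probability tending to one,

$$\tau_1^2\|\widehat T-T\|^2\le\Lambda_\theta(1-4\zeta)+C\zeta\tau^2p,\tag{13}$$

where $C$ depends only on $M$.

*Step IV. Classification.* The score $\langle\widehat{\mathcal B},\mathcal X\rangle$ has standardized separation $u$, equal to the length of the projection of $\mathcal G$ on $\Sigma^{1/2}\widehat{\mathcal B}$. Therefore

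$$\sqrt{\Delta^2-u^2}\le\|\Sigma^{1/2}\widehat{\mathcal B}-\mathcal G\|\le(1+O(\delta))\,\tau_1\|\widehat T-T\|+O(\delta\Delta).$$

Put $u_j^2=\Delta^2-\Lambda_\theta(1-\varepsilon)-j\varepsilon\tau^2p/3$. If $u_3^2\le0$, the claim is trivial because $\mathcal L_\theta\le\Delta^2$. Otherwise

$$u_2^2\ge\max(\varepsilon\tau^2p/3,\ \Delta^2-C\tau^2p)\ge c\Delta^2 .$$

For small $\zeta$, (13) gives $u\ge u_1$.

On the standardized scale, the threshold from fold 3 differs from the optimal one by $b=O_{\mathbb P}(n^{-1/2})$. The rule has the correct orientation with probability tending to one. Its error is

$$r(b)=\pi_1\Phi(\omega/u-u/2-b)+\pi_2\Phi(-\omega/u-u/2+b),$$

and $r'(b)=2\rho(u)e^{b\omega/u-b^2/2}\sinh(bu/2)$. Since $\rho(u)/u\asymp\mathcal R_*(u)$, for $|b|\le1$ we get

$$r(b)\le\mathcal R_*(u)\{1+C(\cosh(bu/2)-1)\}\le\mathcal R_*(u)\,e^{Cb^2u^2}.$$

Here $b^2u^2=O_{\mathbb P}(\Delta^2/n)=o_{\mathbb P}(\tau^2p)$. By (2), $r(b)\le\mathcal R_*(u_2)$ with probability tending to one. ∎

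### A.3 Proof of Theorem 3.3

Put $L_0=\Lambda_\theta(1+\varepsilon)-\varepsilon\tau^2p$. We may assume $L_0\ge0$. Suppose that the integral in the theorem stays above a positive constant along a subsequence.

*Step I. A local prior.* Let $T=\mathcal G/\tau$. Take $K$ from Lemma A.2(b), with $\zeta$ a small multiple of $\varepsilon^2$. Apply Proposition A.1 at $1+\varepsilon/2$ and at $1+\varepsilon$. Since $\operatorname{mmse}_{T,K}$ and $\lambda_T$ are nonincreasing,

$$\tau^2\operatorname{mmse}_{T,K}(1+\varepsilon/2)\ge L_0+\tfrac34\varepsilon\tau^2p-o(\tau^2p).\tag{14}$$

Haar measure on $\mathbb G$ is a mixture of the uniform laws on the cosets $g_0\mathbb G_K$. So on some coset, the event $W=\{\mathcal L\le L_0\}$ has probability bounded below. After a known affine change of coordinates, we have $\Sigma=I$ and $\mathcal M_k=\gamma_ka$. Here $a$ is uniform on $\mathbb G_K\mathcal G$, $\gamma_1=-n_2/(n_1+n_2)$ and $\gamma_2=1+\gamma_1$.

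*Step II. Extra observations.* Reveal $j$ further independent copies $a+Z_i$. Let $\mu_j$ be the law of $a$ given $W$, the training data, any randomness of the classifier, and these copies. Let $v_j$ be the expectation given $W$ of the total variance of $\mu_j$. That variance is always $O(\tau^2p)$, and $v_j$ is nonincreasing. Hence some $j<\varepsilon/(4\tau^2)$ has $v_j-v_{j+1}=O(\tau^4p)$. In the notation of Lemma B.4, this says

$$\mathbb E[J(\mu_j)\mid W]=O(\tau^4p).\tag{15}$$

Before conditioning on $W$, the observations are equivalent to $\sqrt{1+j\tau^2}\,a/\tau+Z$ together with independent noise. Subtract the known tensor $T\times_mP_m$ from $a/\tau$ and apply Lemma B.3(c) with $\eta=\varepsilon/4$. By (14),

$$v_j\ge L_0+\tfrac34\varepsilon\tau^2p-o(\tau^2p).\tag{16}$$

*Step III. Contradiction.* Put $u_0^2=\Delta^2-L_0$ and $u_1^2=u_0^2-\varepsilon\tau^2p/2$. As in A.2, $u_1^2\ge c\Delta^2$. The trained classifier has error at most $\mathcal R_*(u_0)$ at $\mu_j$-almost every $a$.

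Since $\|a\|=\Delta$, the variance of $\mu_j$ is $\Delta^2-\|\bar a\|^2$, where $\bar a$ is its mean. If this variance exceeds $L_0+\varepsilon\tau^2p/2$, then $\|\bar a\|\le u_1$. In that case Lemma B.4 and (2) give

$$\sqrt{J(\mu_j)}\ge\sqrt{-\log\mathcal R_*(u_0)}-\sqrt{-\log\mathcal R_*(u_1)}\ge c\,\tau^2p/\Delta .$$

By (15) and Markov's inequality, this has probability $O(\Delta^2/p)=o(1)$ given $W$. Therefore $v_j\le L_0+\varepsilon\tau^2p/2+o(\tau^2p)$, which contradicts (16). ∎

### A.4 Proof of Theorem 3.4

Since $t\lambda_T(t)=\lambda_{\sqrt tT}(1)$, it suffices to study (4) at $t=1$. We use the notation of Lemma B.2 and its proof.

*Part (iii).* By (11) and $\lambda_T(1)=O(p)$, we have $\sum_j(1-q_{mj})=o(R)$ in each mode. Both bounds in Lemma B.2 are then $(1+o(1))p$.

*Orthogonal tensors.* Let $T=\sum_rT_r$, where the rank-one tensors $T_r$ have orthogonal factors in every mode and decreasing norms. If $\Pi_m$ are projections of ranks $j_m$, Ky Fan's inequality gives $H_T(\Pi)\le\sum_{r\le\min_mj_m}\|T_r\|^2$. Write each $Q_m$ as a nonnegative combination of its nested spectral projections. With eigenvalues in decreasing order, this gives

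$$H_T(Q)\le\sum_r\|T_r\|^2\prod_mq_{mr},$$

with equality when the factors of $T_r$ are the $r$-th eigenvectors. Consequently

$$\mathcal I_T=\sum_r\mathcal I_{T_r},\qquad\lambda_T=\sum_r\lambda_{T_r}.\tag{17}$$

*Part (i), Step I. Scalar facts.* The derivative of $h(q)/q^M$ has the sign of $h_1-Mh$, and $h/h_1$ decreases from $1/2$ to $0$. So $q_*$ is unique, $h_1\le Mh$ on $[0,q_*]$, and equality holds at $q_*$. Since $\xi=h_1/(Mq^M)$, we get $\xi(q_*)=\kappa_M$.

The identity $h'=Mq^{M-1}\xi$ shows that $\kappa_M$ is also a weighted average of $\xi$ over $(0,q_*)$. Now $\xi$ decreases up to $(M-2)/(M-1)$ and increases afterwards. Hence $q_*>(M-2)/(M-1)$ and $\kappa_M\ge\min\xi\ge4/3$.

We also need that $(\xi-\kappa_M)/h_1$ increases on $[q_*,1)$. With $y=1/q$,

$$M(\xi-\kappa_M)/h_1=y^M-M\kappa_My(y-1).$$

The derivative in $y$ is $M\{y^{M-1}-\kappa_M(2y-1)\}$, which is convex. It is negative at $y=1$. At $y=1/q_*$ it equals $M\kappa_M\{(M-2)/q_*-(M-1)\}<0$. So it is negative in between, as required.

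*Step II. Upper bound.* Let $\|T\|^2=xs$. The bound $\lambda_T(1)\le xs$ is trivial, so take $x>R\kappa_M$. Put $f=\max(q,q_*)$, $P=\prod_mq_m$ and $F=\prod_mf_m$. The AM–GM inequality gives

$$1=\frac{F-P}F+\frac PF\le\frac{F-P}{q_*^M}+\frac PM\sum_mf_m^{-M}.$$

Sum this against the squared entries of $T$, using (19) and (20):

$$x\le\frac1M\sum_{m,j}\Big[\frac{h(f_{mj})-h(q_{mj})}{q_*^M}+\frac{h_1(q_{mj})}{Mf_{mj}^M}\Big].$$

The bracket is at most $\kappa_M$ if $q_{mj}\le q_*$, and equals $\xi(q_{mj})$ otherwise. So in some mode $m$,

$$0<x-R\kappa_M\le\sum_{j:\,q_{mj}>q_*}\{\xi(q_{mj})-\kappa_M\}.$$

Define $\bar q$ by $h_1(\bar q)=\sum_jh_1(q_{mj})$, so that $\bar q\ge\max_jq_{mj}>q_*$. By the monotonicity in Step I, the sum above is at most $\xi(\bar q)-\kappa_M$. Thus $\bar q$ is at least the solution $q$ of $\xi(q)=x-(R-1)\kappa_M$. By (19),

$$H_T(Q)/s=h_1(\bar q)/M\ge\xi(q)q^M .$$

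This proves $\lambda_T(1)\le s\phi_R(x)$.

*Step III. Attainment.* For a rank-one tensor of squared norm $ys$, AM–GM reduces (4) to maximizing $yq^M-h(q)$. The derivative of this function is $Mq^{M-1}\{y-\xi(q)\}$. The maximizer is $0$ if $y<\kappa_M$. If $y>\kappa_M$, it is the root of $\xi(q)=y$ above $q_*$.

Use (17) with $\|T_r\|^2=y_rs$ and $\sum_ry_r=x$. If $x<R\kappa_M$, take $y_r=x/R$. If $x>R\kappa_M$, let $y_2=\dots=y_R$ increase to $\kappa_M$. We conclude that

$$\sup_{\theta\in\mathcal H(\Delta)}\Lambda_\theta(t)=\tau^2s\,\phi_R(tx)/t\qquad(tx\ne R\kappa_M).\tag{18}$$

*Step IV. Conclusion.* For fixed $R$, the function $\phi_R$ is continuous away from $R\kappa_M$ and has a limit at infinity. As $R\to\infty$, we have $\phi_R(x)=(1+O(1/R))\min(x,R\kappa_M)$. So (18), divided by $\tau^2s\phi_R(x)$, tends to 1 uniformly as $t\to1$.

If $x\gtrsim R$, then $\phi_R(x)\asymp R$, and Theorems 3.2 and 3.3 give the claim. If $x=o(R)$ along a subsequence, the upper bound is trivial. For the lower bound, enlarge the samples until $x/R\to\kappa_M/2$, which can only help the classifier.

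*Part (ii).* For each fixed $b$, Lemma B.2 gives $\lambda_T(1)\le R\sum_md_m\beta_m$. This is the upper bound when $R\to\infty$. If $R$ is bounded, (19) gives

$$d_m\sum_jh_1(q_{mj})=H_T(Q)\ge\|T\|^2-Cp\gg s .$$

So in each mode some $q_{mj}$ tends to 1, and its term in Lemma B.2 is $(1+o(1))d_m$. Optimizing over $b$ gives the upper bound.

For the lower bound, use orthogonal tensors. If $\underline\kappa=1$, take equal weights and apply part (iii). Otherwise give $R-1$ components the squared norm $(1-\varepsilon')\underline\kappa s$, and put the rest in one component. For $t$ near 1 the weak components have minimizer $Q=0$, so $\lambda_{T_r}(t)=\|T_r\|^2$. The strong one contributes $(1+o(1))s/t$ by part (iii). Apply (17) and let $\varepsilon'\to0$.

Clearly $1\le\underline\kappa\le\overline\kappa$. For $M=2$, the choice $b=(1/2,1/2)$ gives $\overline\kappa=1$. For $M\ge3$, the objective in $\underline\kappa$ is at least

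$$\min_m\alpha_m\cdot\max\{1/(2\min_mb_m),\ h(\max_mb_m)\},$$

so it diverges at the boundary of the cube. At uniform $\alpha$, AM–GM shows that its only minimizer is $b_m\equiv q_*$. There $h(b_m)/\prod_kb_k=\kappa_M>1$. These strict inequalities persist at the minimizers for nearby $\alpha$, which gives $\overline\kappa=\underline\kappa>1$. ∎

### A.5 Proof of Theorem 3.5

Let $e_{rm}$ be the component of $a_{rm}$ orthogonal to $\tilde a_{rm}$, so that $\|e_{rm}\|\le\psi_r$. For $S\subset\{1,\dots,M\}$, let $X_{r,S}$ be the rank-one tensor with factors $e_{rm}$ for $m\in S$ and $a_{rm}$ otherwise.

Expand $\circ_m\{(a_{rm}-e_{rm})+e_{rm}\}$ and keep the terms with at most one factor $e_{rm}$. Their sum lies in $\mathcal T$ and equals $\sum_S(-1)^{|S|}(1-|S|)X_{r,S}$. Hence

$$\operatorname{dist}(\mathcal B,\mathcal T)\le M\sum_{|S|\ge2}\Big\|\sum_rw_rX_{r,S}\Big\|.$$

If some mode lies outside $S$, matricizing along it bounds the norm by $C(\sum_rw_r^2\psi_r^4)^{1/2}$. If $S$ contains all modes, the norm is at most $\sum_rw_r\psi_r^3\le\sqrt R\max_r\psi_r^2\,(\sum_rw_r^2\psi_r^2)^{1/2}$. Both bounds are $o(\tau\sqrt p)$.

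In the notation of A.2, $\|\tau_1T-\widehat\Sigma^{1/2}\mathcal B\|=\|(E-E^{-\top})\mathcal G\|=O(\delta\Delta)$. So $T$ is within $o(\sqrt p)$ of $\widehat\Sigma^{1/2}\mathcal T$. This space has dimension at most $p$ and depends only on fold 0. Therefore $\|\widehat T-T\|^2\le(1+o_{\mathbb P}(1))p$. Step IV of A.2, with $\tau^2p$ in place of $\Lambda_\theta(1-\varepsilon)$, finishes the proof. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *Let $\mathcal S$ be the set of $d_1\times\cdots\times d_M$ tensors with CP rank at most $r$ and norm at most 1, and put $k=r\sum_md_m$. For $\epsilon\le1$, an $\epsilon$-separated subset of $\mathcal S$ has at most $(C/\epsilon)^{Ck}$ points. Moreover, $\mathbb E\sup_{a\in\mathcal S}|\langle AZ,a\rangle|\le C\|A\|_2\sqrt k$ for every linear map $A$. The constant $C$ depends only on $M$.*

*Proof.* Take $N$ unit tensors in $\mathcal S$ that are $\epsilon$-separated. A Gaussian hyperplane strictly separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $j=\max(k,\lceil7\epsilon^{-1}\log N\rceil)$ hyperplanes give the $N$ points distinct strict sign patterns.

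These are sign patterns of $j$ polynomials of degree $M$ in the $k$ entries of the factors. Warren (1968) bounds their number by $(4eMj/k)^k$. So $y=(\log N)/k$ satisfies $e^y\le C(1+y/\epsilon)$, which gives $y\le C\log(C/\epsilon)$. Discretizing the radius extends this to $\mathcal S$.

Dudley's entropy integral gives the second claim for $A=I$. The Sudakov–Fernique inequality gives it for general $A$. ∎

**Lemma B.2.** *Let every matricization of $T$ have rank at most $R$. Let $Q$ be an $R\times R$ minimizer of (4) at $t=1$, with eigenvalues $q_{mj}$. Fix $b\in(0,1)^M$ and put $\beta_m=\max\{1,h(b_m)/\prod_kb_k\}$. Then*

$$\sum_{m,j}d_mq_{mj}\le N_T(Q)\le\sum_{m,j}d_mc_m(q_{mj}),$$

*where the functions $c_m\le\beta_m$ depend only on $b$, and $c_m(q)\to1$ as $q\to1$. In particular, $N_T(Q)\le Cp$.*

*Proof.* In eigenbases of the $Q_m$, we have $H_T(Q)=\sum_iT_i^2\prod_mq_{m,i_m}$. Put $h_1(q)=qh'(q)=q^2/(1-q)$. The first-order condition in $q_{mj}$ gives

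$$\sum_{i:\,i_m=j}T_i^2\prod_kq_{k,i_k}=d_mh_1(q_{mj}).\tag{19}$$

This also holds when $q_{mj}=0$. For any other eigenvalues $f_{mj}$, optimality gives

$$H_T(f)-H_T(Q)\le\sum_{m,j}d_m\{h(f_{mj})-h(q_{mj})\}.\tag{20}$$

The lower bound follows from (19) and $1-\prod_mq_m\ge\sum_m(1-q_m)\prod_{k\ne m}q_k$.

For the upper bound, put $P_b=\prod_mb_m$ and $\gamma_m=\log b_m/\log P_b$. Define $c_m(q)=\gamma_m(q^{-1/\gamma_m}-1)h_1(q)$ for $q\ge b_m$, and $c_m(q)=\beta_m$ for $q<b_m$.

We first show that $c_m\le\beta_m$. For $q=e^{-z}\ge b_m$,

$$c_m(q)=\gamma_m\frac{\sinh\{z/(2\gamma_m)\}}{\sinh(z/2)}\,e^{z(1/\gamma_m-3)/2}.$$

This tends to 1 as $z\to0$. It is log-convex in $z$, because $\gamma\sinh\{z/(2\gamma)\}\ge\sinh(z/2)$ for $\gamma\le1$. So it suffices to check the endpoint $q=b_m$.

There $c_m(q)=q\vartheta(q)/\vartheta(P_b)$, where $\vartheta(y)=y\log(1/y)/(1-y)$. Put $a=q^2/(2-q)$. Comparing power series gives $a\le h(q)$. The inequality $q\vartheta(q)\le\vartheta(a)$ is equivalent to $q^{-q}\le2-q$, which is a case of weighted AM–GM. Since $\vartheta$ increases and $\vartheta(y)/y$ decreases,

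$$c_m(b_m)\le\vartheta(a)/\vartheta(P_b)\le\max(1,a/P_b)\le\beta_m .$$

Now put $f_m=\max(q_m,b_m)$, $P=\prod_mq_m$ and $F=\prod_mf_m$. By weighted AM–GM,

$$1-P=\frac{F-P}F+P\Big(\frac1F-1\Big)\le\frac{F-P}{P_b}+P\sum_m\gamma_m(f_m^{-1/\gamma_m}-1).$$

Sum against $T_i^2$ and use (19) and (20):

$$N_T(Q)\le\sum_{m,j}d_m\Big[\frac{h(f_{mj})-h(q_{mj})}{P_b}+c_m(f_{mj})\frac{h_1(q_{mj})}{h_1(f_{mj})}\Big].$$

For $q_{mj}\ge b_m$, the bracket equals $c_m(q_{mj})$. For $q=q_{mj}<b_m$, it is at most $\beta_m\{1-h(q)/h(b_m)+h_1(q)/h_1(b_m)\}$. This is at most $\beta_m$, because

$$\frac{h(q)}{h_1(q)}=\frac12-\sum_{k\ge1}\frac{q^k}{(k+1)(k+2)}$$

is decreasing. ∎

**Lemma B.3.** *Let a compact group act orthogonally on two Euclidean spaces, containing $x_0$ and $f_0$ respectively. Suppose $\|x_0\|^2,\|f_0\|^2=O(p)$ and $p\to\infty$. Let $g$ be Haar distributed, $O=gx_0+Z$ and $f=gf_0$. Fix $\eta>0$ and an integer $\ell\ge1$. Let $\nu_o$ be the law of the average of $\ell$ independent draws from the posterior of $f$ given $O=o$, and set*

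$$\Psi(a,o)=-\frac2\eta\log\int e^{-\eta\|a'-a\|^2/2}\nu_o(da').$$

*(a) $|\Psi(a,o+e)-\Psi(a,o)|\le(4\ell/\eta)\sup_g|\langle e,gx_0\rangle|$.*

*(b) For every fixed $g$, $\Psi(f,O)\le(1+1/\ell)\operatorname{mmse}(f\mid O)+O_{\mathbb P}(\sqrt p)$.*

*(c) Let $\Omega$ be independent of $(g,Z)$, and let $W$ be any event with $\log(1/\mathbb P(W))=o(p)$. Write $\operatorname{mmse}_W$ for the minimum mean squared error under $\mathbb P(\cdot\mid W)$. Then, with independent noise $Z'$,*

$$\operatorname{mmse}_W(f\mid O,\Omega)\ge\operatorname{mmse}(f\mid O,\sqrt\eta f+Z')-o(p).$$

*Proof.* (a) The posterior density of $g$ is proportional to $e^{\langle o,gx_0\rangle}$. Shifting $o$ by $e$ changes its logarithm by at most $2\sup_g|\langle e,gx_0\rangle|$, and there are $\ell$ draws.

(b) By invariance, the law of $\Psi=\Psi(f,O)$ given $g$ does not depend on $g$. By (a) and Gaussian concentration, $\Psi-\mathbb E\Psi$ is sub-Gaussian with variance proxy $O(p)$. Jensen's inequality gives $\mathbb E\Psi\le(1+1/\ell)\operatorname{mmse}(f\mid O)$.

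(c) Let $\mathsf m^+$ be the error on the right side of the claim. By (F1), the variational bound for mutual information, and convexity of log-sum-exp,

$$\frac\eta2\mathsf m^+\le I(f;\sqrt\eta f+Z'\mid O)\le\mathbb E\operatorname{KL}\Big(N(\sqrt\eta f,I)\,\Big\|\int N(\sqrt\eta a,I)\,\nu_O(da)\Big)\le\frac\eta2\mathbb E\Psi .$$

Sub-Gaussianity gives $\mathbb E[\Psi\mid W]\ge\mathbb E\Psi-O\big(\sqrt{p\log(1/\mathbb P(W))}\big)\ge\mathsf m^+-o(p)$.

In the other direction, the posterior given $(O,\Omega)$ equals the posterior given $O$. It dominates $\mathbb P(W\mid O,\Omega)$ times the posterior given $(O,\Omega,W)$. Use this for each of the $\ell$ draws and apply Jensen's inequality. Since $\mathbb E[1/\mathbb P(W\mid O,\Omega)\mid W]\le1/\mathbb P(W)$, we obtain

$$\mathbb E[\Psi\mid W]\le\frac{2\ell}\eta\log\frac1{\mathbb P(W)}+(1+1/\ell)\operatorname{mmse}_W(f\mid O,\Omega).$$

The last error is $O(p)$ and $\ell$ is arbitrary, so the claim follows. ∎

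**Lemma B.4.** *Let $a\sim\mu$ be bounded with mean $\bar a$, and put $J(\mu)=\mathbb E\|\mathbb E[a\mid a+Z]-\bar a\|^2$. Let $\gamma_1\in[-1,0]$ and $\gamma_2=1+\gamma_1$. Let $\mathcal R_a$ be the error of a fixed classifier when class $k$ has law $N(\gamma_ka,I)$. Then, with $\chi(r)=\sqrt{\log(1/r)}$,*

$$\chi\Big(\int\mathcal R_a\,\mu(da)\Big)\le\chi\big(\mathcal R_*(\|\bar a\|)\big)+\sqrt{J(\mu)} .$$

*Proof.* Write $J=J(\mu)$. For $|\gamma|\le1$, let $\mathsf P=\int N(\gamma a,I)\,\mu(da)$ and $\mathsf Q=N(\gamma\bar a,I)$. The function $f=\log(d\mathsf P/d\mathsf Q)$ is convex. Its gradient is $\gamma$ times the centred posterior mean of $a$, so $\mathbb E_{\mathsf P}\|\nabla f\|^2\le J$.

The Gaussian logarithmic Sobolev inequality gives $\operatorname{KL}(\mathsf P\|\mathsf Q)\le J/2$. Talagrand's (1996) inequality states that $W_2^2(\cdot,\mathsf Q)\le2\operatorname{KL}(\cdot\|\mathsf Q)$. Let $\mathsf Q_A$ be $\mathsf Q$ conditioned on a set $A$ of positive measure. The triangle inequality gives

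$$W_2(\mathsf P,\mathsf Q_A)\le\sqrt J+\sqrt2\,\chi(\mathsf Q(A)).$$

Apply Jensen's inequality, and then convexity of $f$ along an optimal coupling:

$$\log\frac{\mathsf P(A)}{\mathsf Q(A)}\ge\mathbb E_{\mathsf Q_A}f\ge\mathbb E_{\mathsf P}f-\sqrt J\,W_2(\mathsf P,\mathsf Q_A)\ge-J-\sqrt{2J}\,\chi(\mathsf Q(A)).$$

It follows that $\mathsf P(A)\ge e^{-(1+1/\beta)J}\,\mathsf Q(A)^{1+\beta}$ for every $\beta>0$. Apply this to the two error regions of the classifier and average with weights $\pi_1,\pi_2$. By Jensen's inequality,

$$\int\mathcal R_a\,\mu(da)\ge e^{-(1+1/\beta)J}\,\mathcal R_*(\|\bar a\|)^{1+\beta}.$$

Optimizing over $\beta$ gives the claim. ∎
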